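# Contrastive Learning without Augmentation Error: Sufficiency for a Second View Implies Sufficiency for the Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin and Mei showed that SimCLR learns encoders that are approximately sufficient for a second augmented view. Their downstream bounds contain an additional augmentation error, which training cannot reduce. This term reflects the common belief that contrastive learning may discard whatever the two views do not share.

We prove that an encoder that is nearly sufficient for a second view is nearly sufficient for the clean sample itself. Suppose an arbitrary encoder loses $\varepsilon$ nats about the second view of arbitrary $d$-dimensional data. Under Gaussian noise it loses at most $\varepsilon+3\sqrt{d\varepsilon}$ nats about the sample. Under random masking it loses $O(\varepsilon\log(e+d/\varepsilon))$ nats. Both rates are optimal. More generally, for every finite-alphabet augmentation with independent or finite-memory noise, a small loss per coordinate about the second view forces a small loss per coordinate about the sample, uniformly in $d$.

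As a consequence, pooling the encodings of several views removes the augmentation error, even for tasks that no single view can solve. For completely arbitrary augmentations, we also give sharp excess risk bounds that assume no invariance or redundancy of the task.

## 1 Introduction

Contrastive methods such as SimCLR [CKNH20] train an encoder $f$ by matching two random views $z,z'$ of a sample $x$. The InfoNCE loss [OLV18] involves neither the sample nor a label. It is therefore natural to ask how much of the sample survives in the representation.

Lin and Mei [LM25], building on [OLCM25], measure an encoder by its *sufficiency* $\mathrm{Suff}(f)=I(z;z')-I(f(z);z')$. They show that contrastive training makes this quantity small. They then bound the risk of a downstream task by

$$
c\,\big(\sqrt{\mathrm{Suff}(f)}+\epsilon_{\mathcal G}\big), \tag{1}
$$

where $\epsilon_{\mathcal G}$ measures how much the augmentation changes the target. When the augmentation is strong, or the task depends on details that it corrupts, (1) gives no guarantee even for a perfectly sufficient encoder. Terms of this kind appear throughout multi-view learning. They are usually explained by saying that the encoder only needs to keep the information shared by the views.

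This explanation overlooks that the two views in SimCLR come from the *same* augmentation. We use this symmetry to obtain three results.

1. **Sufficiency for the sample.** We bound the loss $I(x;z)-I(x;f(z))$ in terms of $\mathrm{Suff}(f)$, with no assumption on the data distribution or the encoder. This reverses the data processing inequality. Theorem 1 covers all finite-alphabet augmentations with independent or finite-memory noise. Theorems 5 and 6 give optimal rates for Gaussian noise and random masking.

2. **Removal of the augmentation error.** A near-sufficient encoder, applied to several views, competes with the Bayes predictor that sees the clean sample. Under random masking, the excess log-loss of *every* task is $O(\mathrm{Suff}(f))$ up to logarithmic factors (Corollary 2).

3. **Arbitrary augmentations.** For any augmentation and any bounded task, the encoding of a view is almost as useful as the view. The excess risk is $O(\mathrm{Suff}(f)^{1/3})$ in regression and $O((N^2\,\mathrm{Suff}(f))^{1/4})$ in decision problems with $N$ actions. Both bounds are sharp (Theorem 2 and Proposition 4).

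Section 2 discusses earlier work and Section 3 gives the definitions. Section 4 states the general results, and Section 5 treats Gaussian noise and masking. The proofs are in the appendices.

## 2 Related work

**Approximate sufficiency.** The notion was introduced for language-image pretraining in [OLCM25]. It was extended to SimCLR and to general $\mathrm f$-divergences in [LM25]. These papers, like recent generalization analyses such as [LWYY26], explain how training controls the contrastive risk. We take the sufficiency as given and study what it implies. Wu et al. [WCG+26] define exact sufficiency directly with respect to the source image, and Shidani et al. [SHR+24] consider sufficiency for several other views. Our results relate both notions quantitatively to the two-view notion.

**Multi-view redundancy.** Many guarantees assume that either view alone carries nearly all the information about the label [SK08, FDF+20, TKH21, TWSM21]. Tian et al. [TSP+20] and Wang et al. [WGDL22] argue that minimal sufficient representations lose task information that the views do not share. Section 4.4 shows that this loss does not occur for conditionally i.i.d. views.

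**The positive-pair kernel.** Spectral analyses use the fact that the density ratio of $(z,z')$ is a Gram kernel of posteriors of $x$ [HWGM21, JEM23, ZLR+24]. Their downstream results concern targets that are nearly invariant, or smooth for this kernel. The zero-error case of our results (Corollary 1) follows readily from the Gram structure, and we regard it as folklore. It parallels the classical link between predictive and parametric sufficiency [FLR00].

**Techniques.** Lemma 1 adapts the Cauchy–Schwarz argument of quasirandomness [CGW89]. Revealing a few random coordinates to weaken dependence is the pinning method [Mon08, RT12], whose Gaussian version appears in [Eld20]. We also use the I-MMSE identity [GSV05] and its erasure counterpart [AKtB04]. Strong data processing inequalities [CPW15] go in the opposite direction from ours.

To our knowledge, the dimension-uniform comparison of the two information losses and the sharp redundancy-free risk bounds are new.

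## 3 Sufficiency for a view and for the sample

Let $x$ be a random sample. An *augmentation* is a Markov kernel from samples to views. The views $z,z',z^{(1)},z^{(2)},\dots$ are drawn from it independently given $x$. An *encoder* $f$ is a measurable map on views, which may use fresh independent randomness at each call. We write $T=f(z)$, $T'=f(z')$ and $T^{(j)}=f(z^{(j)})$. A *label* is any variable $y$ that is independent of the views and their encodings given $x$.

All spaces are standard Borel and logarithms are natural. We write $\mathrm{TV}$ for total variation distance and $H_b$ for the binary entropy function.

**Definition 1 (Three measures of sufficiency).** The sufficiency of $f$ for one view, for $m$ views, and for the sample is, respectively,

$$
\mathrm{Suff}(f)=I(z;z'\mid T),\qquad
\mathrm{Suff}_m(f)=I(z;z^{(1:m)}\mid T),\qquad
\mathrm{Suff}_x(f)=I(z;x\mid T).
$$

The first quantity is the KL-sufficiency of [LM25]. It is at most the excess InfoNCE risk in the large-batch limit. When the scores and the log density ratio are bounded, Theorem 1 of [LM25] also controls it for the empirical risk minimizer at finite batch size.

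The last quantity equals $\mathbb E\,\mathrm{KL}(P_{x|z}\,\|\,P_{x|T})$. This is the excess log-loss of the best generative model that reconstructs the sample from $T$ instead of $z$. It is therefore the quantity that a denoising objective aims to make small.

By data processing,

$$
\mathrm{Suff}(f)=\mathrm{Suff}_1(f)\le \mathrm{Suff}_2(f)\le\dots\le \mathrm{Suff}_x(f). \tag{2}
$$

Our main result is a converse to (2).

**Theorem (Informal).** *Suppose the augmentation corrupts $d$ coordinates with Gaussian noise, or with independent noise over a fixed finite alphabet. Then, uniformly over dimensions, data distributions and encoders,*

$$
\mathrm{Suff}(f)/d\to0\quad\Longleftrightarrow\quad \mathrm{Suff}_x(f)/d\to0 .
$$

## 4 Statistical properties of near-sufficient encoders

### 4.1 Sufficiency for the sample

We consider augmentations that can be generated one coordinate at a time with bounded memory.

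**Definition 2 (Sequential augmentation).** Let $q\ge2$. An augmentation is *$(d,q)$-sequential* if $z=(z_1,\dots,z_d)$ and there are fixed maps $c_i$ such that

$$
P(z\mid x)=\prod_{i=1}^d W_i\big(z_i\mid c_i(z_1,\dots,z_{i-1}),\,x\big),
$$

and each pair $a_i(z)=(c_i(z_1,\dots,z_{i-1}),z_i)$ takes at most $q$ values.

The conditional laws $W_i$ may depend on all of $x$ in any way, and they may have zeros. Constant maps $c_i$ give conditionally independent coordinates, as in dropout, token replacement and quantized pixel noise. Masking spans by a two-state Markov chain is also included.

**Theorem 1 (Sufficiency for the sample).** *Let the augmentation be $(d,q)$-sequential. For every distribution of $x$ and every encoder with $\mathrm{Suff}(f)\le\varepsilon$, where $\varepsilon>0$,*

$$
\frac{\mathrm{Suff}_x(f)}{d}\le 3\eta\log\frac{eq}{\eta},
\qquad\text{where }\ \eta=\min\Big\{1,\Big(\frac{q^2\varepsilon}{d}\Big)^{1/5}\Big\}.
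$$

The proof is in Appendix B.1. The bound depends on $\varepsilon$ and $d$ only through their ratio. It thus remains informative when $\varepsilon\gg1$, where Pinsker's inequality gives nothing.

**Why does one more view suffice?** Draw a new view $\tilde z$ from the law of $z$ given $T$. The true view has maximal entropy given $x$, subject to the laws of the statistics $a_i$. So if each $a_i(\tilde z)$ has nearly the right law given $x$, then $\tilde z$ is nearly as informative about $x$ as $z$ is.

Now consider the bias, given $x$, of one such statistic. Its mean square equals a correlation between two independent views, and sufficiency controls such correlations. Finally, appending a few random statistics to $T$ spreads the budget $\varepsilon$ over the coordinates.

### 4.2 Downstream tasks

**Arbitrary augmentations.** For a bounded task, no structure on the augmentation is needed. For a target $h_\star(x)$ and an observation $V$, let

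$$
\mathsf R(V)=\inf_{\mathsf h}\mathbb E\big(\mathsf h(V)-h_\star(x)\big)^2 .
$$

For a label $y$ and a loss $\ell(a,y)\in[0,1]$ with actions $a\in[N]$, let

$$
\mathsf R_\ell(V)=\inf_{\mathsf h}\mathbb E\,\ell(\mathsf h(V),y).
$$

As in [LM25], the head $\mathsf h$ ranges over measurable functions.

**Theorem 2 (Excess risk without redundancy).** *The following hold for every data distribution, augmentation and encoder.*

*(a) If $|h_\star|\le B$, then*

$$
\mathsf R(T)\le \mathsf R(z)+B^2\big(2\,\mathrm{Suff}(f)\big)^{1/3}.
$$

*(b) For every $m\ge1$,*

$$
\mathsf R_\ell(T^{(1:m)})\le \mathsf R_\ell(z^{(1:m)})+m\Big(\frac{N^2\,\mathrm{Suff}_m(f)}{8}\Big)^{1/4}.
$$

See Appendix B.2 for the proof. No encoder can beat the risk $\mathsf R(z)$ of the view itself. The bound of [LM25] contains a constant multiple of this risk. It has a better rate when the task is almost invariant, but it gives no guarantee once the view is a mediocre predictor. Theorem 2 shows that the excess over $\mathsf R(z)$ vanishes with the sufficiency on every task.

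**Pooling views.** By (2) and Theorem 1, two-view training controls all the quantities $\mathrm{Suff}_m$ for sequential augmentations. Working with $\mathrm{Suff}_x$ directly gives more.

**Proposition 3 (Pooling).** *For every $m\ge1$, every label $y$ and every $|h_\star|\le B$,*

$$
\mathbb E\,\mathrm{KL}\big(P_{y|x}\,\|\,P_{y|T^{(1:m)}}\big)\le I(y;x\mid z^{(1:m)})+m\,\mathrm{Suff}_x(f),
$$

$$
\mathsf R(T^{(1:m)})\le \mathsf R(z^{(1:m)})+2B^2m\,\mathrm{Suff}_x(f).
$$

The proof is in Appendix B.3. The left sides are the classification and regression risks of [LM25], now with $m$ encoded views. The first term on each right side is the error of $m$ raw views. Unlike $\epsilon_{\mathcal G}$, it can be reduced at test time by drawing more views. Section 5 makes this explicit.

### 4.3 Lower bounds

**Proposition 4 (Sharpness).** *In each case there are a data distribution, an augmentation and an encoder with the stated properties.*

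*(a) For $0<\varepsilon\le1/8$: $\mathrm{Suff}(f)\le\varepsilon$, and $\mathsf R(T)-\mathsf R(z)\ge\varepsilon^{1/3}/6$ for some $|h_\star|\le1$.*

*(b) For even $N$ and $0<\varepsilon\le8/N^2$: $\mathrm{Suff}(f)\le\varepsilon$, and $\mathsf R_\ell(T)-\mathsf R_\ell(z)\ge\frac14(N^2\varepsilon/8)^{1/4}$ for some task with $N$ actions.*

*(c) For $d\ge1$ and $0<\varepsilon\le d$: the augmentation is $(d,3)$-sequential, $\mathrm{Suff}(f)\le\varepsilon$, and $\mathrm{Suff}_x(f)/d\ge\frac14(\varepsilon/d)^{1/4}$.*

*(d) For $m\ge2$ and $Q\ge m$ a power of two: $\mathrm{Suff}_{m-1}(f)\le (m\log Q)/Q$ and $\mathrm{Suff}_x(f)=\log Q$. Moreover, some binary classification task has $\mathsf R_\ell(z^{(1:m)})\le m^2/Q$ and $\mathsf R_\ell(T^{(1:m)})=1/2$.*

See Appendix B.4. Parts (a) and (b) match the single-view bounds of Theorem 2 up to absolute constants. Part (c) places the best exponent in Theorem 1 between $1/5$ and $1/4$. We have not determined it.

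Part (d) shows that $\mathrm{Suff}_m$ cannot be replaced by $\mathrm{Suff}_{m-1}$ in Theorem 2(b). So, for unrestricted augmentations, a guarantee for $m$ pooled views requires sufficiency among $m+1$ views. The case $m=2$ also shows that Theorem 1 needs a restriction on the augmentation, and that its dependence on $q$ must be polynomial.

### 4.4 Implications for minimality

**Corollary 1.** *For every augmentation, $\mathrm{Suff}(f)=0$ if and only if $\mathrm{Suff}_x(f)=0$.*

Indeed, if $\mathrm{Suff}(f)=0$, Theorem 2(a) gives $\mathbb E[h(x)\mid z]=\mathbb E[h(x)\mid T]$ for every bounded $h$. This says that $x$ and $z$ are independent given $T$. The converse is (2).

Hence even a *minimal* sufficient statistic for the second view keeps all the information in $z$ about every label. Theorem 1 of [WGDL22] finds a loss of $I(z;y\mid z')$, under the assumption that the minimal statistic satisfies $I(T;z\mid z')=0$. For conditionally i.i.d. views, that assumption can therefore hold only when the loss is zero.

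Lin and Mei ask for representations that are both approximately sufficient and minimal. Our bounds limit how small these can be. Fix any measure of the size of an encoder, such as $I(z;T)$ or $H(T)$. Let $M(\varepsilon)$ and $M_x(\varepsilon)$ be the least size subject to $\mathrm{Suff}\le\varepsilon$ and $\mathrm{Suff}_x\le\varepsilon$, respectively. If $\Psi(\varepsilon)$ is the applicable bound on $\mathrm{Suff}_x$ from Theorem 1, 5 or 6, then

$$
M_x(\Psi(\varepsilon))\le M(\varepsilon)\le M_x(\varepsilon).
$$

Up to this change in accuracy, contrastive sufficiency permits no more compression than denoising does.

## 5 Examples

We now find the optimal rates for the two corruptions most used in denoising and diffusion models.

### 5.1 Gaussian noise

Let $x\in\mathbb R^d$ satisfy $\mathbb E\|x\|^2<\infty$. Let $z=x+\sigma\xi$, where $\sigma>0$ and $\xi\sim\mathcal N(0,I_d)$.

**Theorem 5 (Gaussian noise).** *If $\mathrm{Suff}(f)\le\varepsilon$, then*

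$$
\mathrm{Suff}_x(f)\le\varepsilon+\min\Big\{3\sqrt{d\varepsilon},\ \frac d2\log2\Big\}.
$$

*Conversely, for all $d,\sigma,\varepsilon$ there are a distribution and an encoder with $\mathrm{Suff}(f)=\varepsilon$ and*

$$
\mathrm{Suff}_x(f)\ge\varepsilon+\tfrac14\min\{\sqrt{d\varepsilon},\,d\}.
$$

The proof is in Appendix C.1. Neither the noise level nor any moment of the data appears in the bound.

For a downstream consequence, let $h_\star$ be $L$-Lipschitz and bounded by $B$. Averaging raw views gives $\mathsf R(z^{(1:m)})\le L^2\sigma^2d/m$. Proposition 3 then yields

$$
\mathsf R(T^{(1:m)})\le \frac{L^2\sigma^2d}{m}+2B^2m\big(\varepsilon+3\sqrt{d\varepsilon}\big).
$$

With $m=\lceil\varepsilon^{-1/4}\rceil$, this tends to zero as $\varepsilon\to0$, however strong the noise is.

### 5.2 Random masking

Let $x\in[q]^d$. Independently for each $i$, set $z_i=x_i$ with probability $p\in(0,1)$, and $z_i=\bot$ otherwise.

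**Theorem 6 (Random masking).** *If $\mathrm{Suff}(f)\le\varepsilon$, where $\varepsilon>0$, then*

$$
\mathrm{Suff}_x(f)\le\frac{\varepsilon}{p}\Big[2+\log\Big(1+\frac{qp^2d}{\varepsilon}\Big)\Big].
$$

*Conversely, let $q=2$ and $p=1/2$. There are examples with $d/\varepsilon$ arbitrarily large in which $\mathrm{Suff}(f)\le\varepsilon$ and*

$$
\mathrm{Suff}_x(f)\ge\tfrac14\,\varepsilon\log(d/\varepsilon).
$$

See Appendix C.2 for the proof. For $d=1$, every encoder satisfies $\mathrm{Suff}_x(f)=\mathrm{Suff}(f)/p$, so the factor $1/p$ is needed. The lower bound shows that this one-coordinate identity does not tensorize, even up to a constant.

**Corollary 2 (Every task, with no augmentation error).** *Under random masking, suppose $\mathrm{Suff}(f)\le\varepsilon$, where $\varepsilon>0$. Put $\Lambda=\log(e+qd/\varepsilon)$ and $m=\lceil\Lambda/p\rceil$. Then every label $y$, including $y=x$, satisfies*

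$$
\mathbb E\,\mathrm{KL}\big(P_{y|x}\,\|\,P_{y|T^{(1:m)}}\big)\le\frac{7\Lambda^2}{p^2}\,\varepsilon .
$$

The proof is in Appendix C.3. Compared with (1), the augmentation error is gone and the square root has become a nearly linear rate. For example, let $y$ be the parity of $d$ uniform bits. With probability $1-p^d$ a single view reveals nothing about $y$, so (1) is vacuous. Corollary 2 still applies.

### 5.3 Random global transformations

Suppose the augmentation first applies one of $k$ arbitrary maps $A_1,\dots,A_k$, such as crops, flips or color changes. It then corrupts the result as in Section 5.1 or 5.2. The map is chosen uniformly, independently of $x$, and is not observed.

**Corollary 3.** *Let $\Psi(\varepsilon)$ be the corresponding upper bound in Theorem 5 or 6. If $\mathrm{Suff}(f)\le\varepsilon$, then*

$$
\mathrm{Suff}_x(f)\le\log k+\Psi(k\varepsilon+2k\log k).
$$

See Appendix C.4. For fixed $k$ and $d\to\infty$, a vanishing loss per coordinate about the second view again implies the same about the sample.

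## 6 Conclusion

For a large class of augmentations, two identically generated views force a near-sufficient encoder to keep nearly all that a view says about its sample. The augmentation error is then the cost of predicting from a single view, and pooling removes it. Conversely, an encoder that discards a constant amount of information per coordinate about the sample has sufficiency of order $d$. Abstraction on that scale has to come from a failure of sufficiency, for instance through limited batch size or capacity.

Two questions remain. The first is whether the exponent in Theorem 1 can be raised to $1/4$. The second concerns the heads. Ours are unrestricted and act on augmented inputs, and it would be useful to know when simple heads, or a single clean input, achieve the same guarantees.

## Appendix A. Two resampling lemmas

The first lemma shows that if resampling changes the law of a statistic given $x$, then a second view detects the change.

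**Lemma 1.** *Let $w$ be independent of $(z,T,z',T')$ given $x$. Given $T$, draw $\tilde z$ from $P_{z|T}$, independently of everything else. Let $a=a(z,w)$ take at most $N$ values, and put $\tilde a=a(\tilde z,w)$. Then*

$$
\mathbb E\,\mathrm{TV}(P_{a|x},P_{\tilde a|x})\le\Big(\frac{N^2\,\iota}{8}\Big)^{1/4},
\qquad \iota=I(z;z',w\mid T).
$$

*If $w$ is constant, one may take $\iota=I(a;z'\mid T)$.*

*Proof.* For fixed $t$ and $w$, let $\pi(t,w)\in\mathbb R^N$ be the law of $a(\tilde z,w)$ when $\tilde z\sim P_{z|T=t}$. Write $\mathbf 1_b$ for the $b$-th basis vector, and set

$$
g=\mathbf 1_{a(z,w)}-\pi(T,w),\qquad g'=\mathbf 1_{a(z',w)}-\pi(T',w).
$$

Given $(x,w)$, these vectors are i.i.d. with mean $P_{a|x,w}-P_{\tilde a|x,w}$. Define $\varphi(b,z',w)=\mathbb E[g'_b\mid z',w]$, which lies in $[-1,1]$. Then

$$
\mathbb E\|P_{a|x,w}-P_{\tilde a|x,w}\|_2^2
=\mathbb E\langle g,g'\rangle
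=\mathbb E\varphi(a,z',w)-\mathbb E\varphi(\tilde a,z',w)\le2\tau ,
$$

where $\tau=\mathrm{TV}(P_{a,z',w},P_{\tilde a,z',w})$.

The KL divergence of the law of $(T,z,z',w)$ from that of $(T,\tilde z,z',w)$ is $I(z;z',w\mid T)$. If $w$ is constant, the divergence of $(T,a,z')$ from $(T,\tilde a,z')$ is $I(a;z'\mid T)$. In both cases, data processing and Pinsker's inequality give $\tau\le\sqrt{\iota/2}$.

By convexity and Cauchy–Schwarz,

$$
\mathbb E\,\mathrm{TV}(P_{a|x},P_{\tilde a|x})
\le\tfrac12\,\mathbb E\|P_{a|x,w}-P_{\tilde a|x,w}\|_1
\le\tfrac12\sqrt{2N\tau}\le(N^2\iota/8)^{1/4}.\qquad\square
$$

The second lemma bounds the loss about $x$ by the entropy that resampling adds.

**Lemma 2.** *Suppose $z$ takes finitely many values, or is the Gaussian view of Section 5.1. In the latter case $H$ denotes differential entropy. Let $v$ be independent of $(z,T)$ given $x$. Given $(T,v)$, draw $\tilde z$ from $P_{z|T,v}$, independently of $(x,z)$. Then*

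$$
I(z;x\mid T)\le I(z;v\mid T)+H(\tilde z\mid x)-H(z\mid x).
$$

*Proof.* Since $I(z;v\mid x,T)=0$, the chain rule gives

$$
I(z;x\mid T)=I(z;v\mid T)+I(z;x\mid T,v). \tag{3}
$$

Given $v$, the variables $x\to z\to T\to\tilde z$ form a Markov chain. Hence

$$
I(z;x\mid T,v)=I(z;x\mid v)-I(T;x\mid v)\le I(z;x\mid v)-I(\tilde z;x\mid v). \tag{4}
$$

The pairs $(z,v)$ and $(\tilde z,v)$ have the same law. So the right side of (4) equals $H(\tilde z\mid x,v)-H(z\mid x,v)$. This is at most $H(\tilde z\mid x)-H(z\mid x)$, because $H(z\mid x,v)=H(z\mid x)$.

In the Gaussian case, $H(z\mid v)$ lies between the finite numbers $H(z\mid x)$ and $H(z)$. Also $I(\tilde z;x\mid v)\le I(z;x\mid v)<\infty$. Thus $\tilde z$ has a conditional density and every entropy above is finite. $\square$

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 1

If $\eta=1$, the claim follows from $\mathrm{Suff}_x(f)\le H(z)\le d\log q$. Assume $\eta<1$, so that $q^2\varepsilon=\eta^5d$. Let $K=\lceil\eta d\rceil$ and write $a_i=a_i(z)$.

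**Step 1: enlarge the encoder.** Let $i_1,i_2,\dots$ be uniform on $[d]$, independent of each other and of everything else. Put

$$
T_k=(T,\,i_1,a_{i_1},\dots,i_k,a_{i_k}).
$$

The chain rule and data processing give

$$
\sum_{k=0}^{K-1}\frac1d\sum_{i=1}^d I(a_i;z'\mid T_k)=I(T_K;z'\mid T)\le I(z;z'\mid T)\le\varepsilon .
$$

Hence there is $k\le K-1\le\eta d$ such that $U=T_k$ satisfies

$$
\frac1d\sum_{i=1}^d I(a_i;z'\mid U)\le\frac\varepsilon K. \tag{5}
$$

The variable $U$ is the output of a randomized encoder of $z$. Since the indices are independent of $(x,T)$,

$$
\mathrm{Suff}_x(f)=I(U;x\mid T)+I(z;x\mid U)\le\eta d\log q+I(z;x\mid U). \tag{6}
$$

**Step 2: resampling preserves most local laws.** Draw $\tilde z$ from $P_{z|U}$, and define

$$
\delta_i(x)=\mathrm{TV}(P_{a_i(z)|x},P_{a_i(\tilde z)|x}).
$$

Apply Lemma 1 to the encoder $U$ with constant $w$. By Jensen's inequality and (5),

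$$
\frac1d\sum_{i=1}^d\mathbb E\,\delta_i(x)\le\Big(\frac{q^2\varepsilon}{8K}\Big)^{1/4}\le\eta . \tag{7}
$$

**Step 3: compare entropies.** Let $\psi(\delta)=\delta\log(eq/\delta)$. This function is increasing and concave on $[0,1]$. Two laws on $q$ points at total variation distance $\delta$ can be coupled to disagree with probability $\delta$. By Fano's inequality, their entropies then differ by at most $H_b(\delta)+\delta\log q\le\psi(\delta)$.

Let $c_i$ and $\tilde c_i$ be the values of the $i$-th map of Definition 2 at $z$ and at $\tilde z$. That definition and the chain rule give

$$
H(z\mid x)=\sum_i H(z_i\mid c_i,x),\qquad
H(\tilde z\mid x)\le\sum_i H(\tilde z_i\mid\tilde c_i,x).
$$

We have $H(z_i\mid c_i,x)=H(a_i(z)\mid x)-H(c_i\mid x)$, and likewise for $\tilde z$. Given $x$, the laws of $c_i$ and $\tilde c_i$ are also within distance $\delta_i(x)$. Lemma 2 with constant $v$, Jensen's inequality and (7) therefore give

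$$
I(z;x\mid U)\le H(\tilde z\mid x)-H(z\mid x)\le2\sum_i\mathbb E\,\psi(\delta_i(x))\le2d\,\psi(\eta).
$$

Combining this with (6) and $\eta\log q\le\psi(\eta)$ proves the theorem. $\square$

### B.2 Proof of Theorem 2

**Part (a).** By scaling, assume $B=1$. Put $\varepsilon=\mathrm{Suff}(f)$ and $\phi(z)=\mathbb E[h_\star(x)\mid z]\in[-1,1]$. Let

$$
g=\phi(z)-\mathbb E[\phi(z)\mid T],
$$

and let $g'$ be the same function of $(z',T')$. The excess risk is $\Delta=\mathsf R(T)-\mathsf R(z)=\mathbb Eg^2$.

Since $\mathbb E[g\mid T]=0$, we have $\Delta=\mathbb E[g\,\phi(z)]=\mathbb E[g\,h_\star(x)]$. The variables $g$ and $g'$ are i.i.d. given $x$, so

$$
\Delta^2\le\mathbb E\big(\mathbb E[g\mid x]\big)^2=\mathbb E[gg']
=\mathbb E\big[g'\,\mathbb E[g\mid T,z']\big]
\le\sqrt{\Delta}\,\Big(\mathbb E\big(\mathbb E[g\mid T,z']\big)^2\Big)^{1/2}.
$$

Next, $|\mathbb E[g\mid T,z']|\le2\,\mathrm{TV}(P_{z|T,z'},P_{z|T})$. Pinsker's inequality bounds the mean square of this quantity by $2\varepsilon$. Thus $\Delta^2\le\sqrt{2\varepsilon\Delta}$, which gives $\Delta\le(2\varepsilon)^{1/3}$.

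**Part (b).** Let $a$ be any rule based on $m$ views. Draw $\tilde z^{(j)}\sim P_{z|T=T^{(j)}}$ independently for each $j$. We replace the arguments of $a$ by these resampled views one at a time.

At step $j$, the other arguments are

$$
w=(\tilde z^{(1)},\dots,\tilde z^{(j-1)},z^{(j+1)},\dots,z^{(m)}).
$$

Together with an additional view $z'$, they form a randomized function of $m$ views other than $z^{(j)}$. Hence $I(z^{(j)};z',w\mid T^{(j)})\le\mathrm{Suff}_m(f)$.

The label is independent of the action given $x$, and the loss lies in $[0,1]$. By Lemma 1, step $j$ therefore changes the risk by at most $(N^2\mathrm{Suff}_m(f)/8)^{1/4}$. After $m$ steps we have a randomized rule based on $T^{(1:m)}$, whose risk is at least $\mathsf R_\ell(T^{(1:m)})$. Taking the infimum over $a$ finishes the proof. $\square$

### B.3 Proof of Proposition 3

Write $Z=z^{(1:m)}$ and $V=T^{(1:m)}$. Given $(x,V)$, the views are independent with laws $P_{z|x,T^{(j)}}$. Replacing $P_{Z|V}$ by any other reference law that depends only on $V$ can only increase the expected divergence. So

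$$
I(Z;x\mid V)\le\mathbb E\,\mathrm{KL}\Big(\prod_j P_{z|x,T^{(j)}}\,\Big\|\,\prod_jP_{z|T^{(j)}}\Big)=m\,\mathrm{Suff}_x(f).
$$

The classification risk equals

$$
I(y;x\mid V)=I(y;x\mid Z)+I(y;Z\mid V),
$$

and $I(y;Z\mid V)\le I(x;Z\mid V)$ by data processing. For regression, Pinsker's inequality gives

$$
\mathsf R(V)-\mathsf R(Z)=\mathbb E\big(\mathbb E[h_\star\mid Z]-\mathbb E[h_\star\mid V]\big)^2\le2B^2\,I(x;Z\mid V).\qquad\square
$$

### B.4 Proof of Proposition 4

Parts (a)–(c) use one construction, with parameters $k\ge1$, $\alpha\in(0,1)$ and $\theta\in(0,1]$.

- With probability $\alpha$, the sample is a *decoy*: a uniform index $t\in[k]$. Each of its views is $(t,s)$, with a fresh uniform sign $s$.
- Otherwise $x$ is uniform on $\{\pm1\}^k$. With probability $\theta$ a view is $(t,x_t)$, with a fresh uniform $t\in[k]$. With probability $1-\theta$ it is $\bot$.

The encoder deletes the sign. By symmetry, the sign of $z$ is uniform given $(T,T')$ whenever $T\ne\bot$. It is independent of $z'$ unless $T=T'\ne\bot$. That event has probability

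$$
\beta=\alpha+(1-\alpha)\theta^2/k\ge\alpha,
$$

and on it the two signs have correlation $\rho=(1-\alpha)\theta^2/(k\beta)$. Two uniform signs with correlation $\rho$ have mutual information at most $\rho^2$, since $\mathrm{KL}\le\chi^2$. Therefore

$$
\mathrm{Suff}(f)\le\beta\rho^2\le\frac{\theta^4}{\alpha k^2}. \tag{8}
$$

**(a)** Take $k=1$ and $\alpha=\theta=\varepsilon^{1/3}\le1/2$, so that (8) is at most $\varepsilon$. Let $h_\star=0$ on decoys and $h_\star(x)=x_1$ otherwise. Then $\mathbb E[h_\star\mid T]=0$. The event $z\ne\bot$ has probability $\theta(2-\theta)$, and on it $|\mathbb E[h_\star\mid z]|=(1-\theta)/(2-\theta)$. The excess risk is thus $\theta(1-\theta)^2/(2-\theta)\ge\theta/6$.

**(b)** Take $k=N/2$, $\alpha=1/2$ and $\theta=(N^2\varepsilon/8)^{1/4}$, so that (8) equals $\varepsilon$. Let $y=x$, and let the actions be the pairs $(t,s)$. The loss is $1/2$ on decoys and $\mathbb 1\{s\ne x_t\}$ otherwise. Every rule based on $T$ has risk $1/2$. The rule that plays $z$ whenever $z\ne\bot$ has risk $1/2-\theta/4$.

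**(c)** Take $k=1$, $\alpha=1/2$ and $\theta=(\varepsilon/2d)^{1/4}$. Then $\mathrm{Suff}(f)\le\varepsilon/d$, and the view takes three values. Given $x$, the sign is determined except on decoys, where it is uniform. So

$$
\mathrm{Suff}_x(f)=\frac\theta2\log2\ge\frac14(\varepsilon/d)^{1/4}.
$$

Now take $d$ independent copies and encode each separately. Both losses are multiplied by $d$.

**(d)** We use secret sharing [Sha79]. Let $x$ be a uniform polynomial of degree less than $m$ over $\mathbb F_Q$. A view is $(t,x(t))$ with $t$ uniform in $\mathbb F_Q$, and the encoder is constant.

The values of $x$ at any $m$ distinct points are independent and uniform. So $z$ shares information with $m-1$ other views only when its point coincides with one of theirs. This gives $\mathrm{Suff}_{m-1}(f)\le(m\log Q)/Q$, while $\mathrm{Suff}_x(f)=I(x;z)=\log Q$.

Let $y$ be any balanced binary function of $x$. With probability at least $1-m^2/Q$, the $m$ views have distinct points and determine $y$. The constant encodings give error $1/2$. $\square$

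## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 5

**Upper bound.** Rescale so that $\sigma=1$. The bound increases with $\varepsilon$, so we may take $\varepsilon=\mathrm{Suff}(f)$. Write $J=\mathrm{Suff}_x(f)$, and recall that $J\ge\varepsilon$.

For $s>0$, let $v_s=x+s^{-1/2}\xi'$, with $\xi'$ an independent standard Gaussian vector. Then $v_1$ is a second view. The I-MMSE identity [GSV05] states that, whenever $\mathbb E\|x\|^2<\infty$,

$$
I(x;v_s)=\frac12\int_0^s\mathbb E\|x-\mathbb E[x\mid v_u]\|^2\,du .
$$

Apply it to the conditional laws of $x$ given $T$ and given $z$, average, and subtract. This gives

$$
I(z;v_s\mid T)=I(x;v_s\mid T)-I(x;v_s\mid z)=\frac12\int_0^sD(u)\,du, \tag{9}
$$

where

$$
D(u)=\mathbb E\big\|\mathbb E[x\mid z,v_u]-\mathbb E[x\mid T,v_u]\big\|^2 .
$$

In particular, $\int_0^1D=2\varepsilon$, and $I(z;v_s\mid T)\le\varepsilon$ for $s\le1$.

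Fix $s\in(0,1]$, put $C=(T,v_s)$, and draw $\tilde z$ as in Lemma 2 with $v=v_s$. Entropy is at most cross-entropy with the standard Gaussian. Hence

$$
H(\tilde z\mid x)\le\tfrac d2\log2\pi+\tfrac12\mathbb E\|\tilde z-x\|^2,
$$

and equality holds with $z$ in place of $\tilde z$. Since $\mathbb E\|\tilde z\|^2=\mathbb E\|z\|^2$, Lemma 2 gives

$$
J-\varepsilon\le\mathbb E\langle z-\tilde z,x\rangle
=\mathbb E\big\langle z-\mathbb E[z\mid C],\ \mathbb E[x\mid z,v_s]-\mathbb E[x\mid C]\big\rangle .
$$

Moreover, $\mathbb E\|z-\mathbb E[z\mid C]\|^2\le\mathbb E\|z-v_s\|^2=d(1+1/s)$. By Cauchy–Schwarz,

$$
D(s)\ge\frac{(J-\varepsilon)^2}{d}\cdot\frac{s}{1+s}.
$$

Integrating over $(0,1]$ yields $2\varepsilon\ge(1-\log2)(J-\varepsilon)^2/d$. Thus $J-\varepsilon\le3\sqrt{d\varepsilon}$.

For the other bound, (3) and (4) with $v=z'$ give

$$
J-\varepsilon\le I(z;x\mid z')\le H(z-z')-H(z\mid x)=\tfrac d2\log2 .
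$$

**Lower bound.** Let $x\sim\mathcal N(0,a\sigma^2I_d)$, let $f$ be constant, and put $\rho=a/(1+a)$. Then

$$
\mathrm{Suff}(f)=-\tfrac d2\log(1-\rho^2),\qquad J=-\tfrac d2\log(1-\rho).
$$

Choose $a$ so that $\rho^2=1-e^{-2\varepsilon/d}$. Then $\mathrm{Suff}(f)=\varepsilon$ and $\rho^2\ge(1-e^{-1})\min\{\varepsilon/d,1\}$. It follows that

$$
J-\varepsilon=\tfrac d2\log(1+\rho)\ge\tfrac{\log2}{2}\,d\rho\ge\tfrac14\min\{\sqrt{d\varepsilon},d\}.\qquad\square
$$

### C.2 Proof of Theorem 6

**Upper bound.** Let $S\subset[d]$ contain each index independently with probability $s$, independently of everything else. Put $v_s=(S,x_S)$ and $F(s)=I(z;v_s\mid T)$. Then $F$ is a polynomial in $s$, with $F(0)=0$ and $F(p)=\mathrm{Suff}(f)\le\varepsilon$.

Differentiating in the inclusion probability of each coordinate and using the chain rule,

$$
F'(s)=\sum_i\mathbb E_S\,I(z;x_i\mid T,x_{S\setminus\{i\}})\ge\sum_iI(z;x_i\mid T,v_s)\ge0 .
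$$

The first inequality holds because conditioning on $x_S$ makes the $i$-th term zero when $i\in S$, and leaves it unchanged otherwise. By the mean value theorem, there is $s\in(0,p)$ such that $C=(T,v_s)$ satisfies

$$
I(z;v_s\mid T)\le\varepsilon,\qquad\sum_iI(z;x_i\mid C)\le\varepsilon/p. \tag{10}
$$

Draw $\tilde z$ as in Lemma 2 with $v=v_s$. Let $\gamma_i=P(\tilde z_i\notin\{\bot,x_i\})$ be the probability that it shows a wrong symbol at $i$. Since $\tilde z$ and $x$ are independent given $C$,

$$
\begin{aligned}
\gamma_i&=\mathbb E\sum_{b\in[q]}P(z_i=b\mid C)\,\big(1-P(x_i=b\mid C)\big)\\
&\le\mathbb E\sum_{b\in[q]}P(z_i=b\mid C)\log\frac1{P(x_i=b\mid C)}\ \le\ I(z_i;x_i\mid C).
\end{aligned}
$$

For the last step, note that $z_i=b$ forces $x_i=b$. So the logarithm equals $\mathrm{KL}(P_{x_i|z_i=b,C}\,\|\,P_{x_i|C})$, and the omitted term $z_i=\bot$ is nonnegative. By (10), $\Gamma=\sum_i\gamma_i\le\varepsilon/p$.

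Given $x$, we can describe $\tilde z_i$ by stating whether it is visible, then whether it is wrong, and then its value if it is wrong. It is visible with probability $p$, because $\tilde z$ has the law of $z$. Hence

$$
H(\tilde z_i\mid x)\le H_b(p)+pH_b(\gamma_i/p)+\gamma_i\log q\le H_b(p)+\gamma_i\log\frac{eqp}{\gamma_i}.
$$

We have $H(z\mid x)=dH_b(p)$. Subadditivity of entropy and Jensen's inequality give

$$
H(\tilde z\mid x)-H(z\mid x)\le\Gamma\log\frac{eqpd}{\Gamma}\le\Gamma\Big[1+\log\Big(1+\frac{qpd}{\Gamma}\Big)\Big].
$$

The right side increases with $\Gamma$. Substituting $\Gamma\le\varepsilon/p$, and applying Lemma 2 and (10), proves the upper bound.

**Lower bound.** Let $n$ be large and put $b=\lceil\log_2\log n\rceil$, so that $\log n\le2^b<2\log n$. The sample consists of $n$ blocks of $b$ bits, so $d=nb$. One block, with uniform index $j$, is zero. The other blocks are independent uniform standard basis vectors.

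Let $E$ be the event that block $j$ is fully visible in $z$. It has probability $2^{-b}$, and it is determined by $z$. Off $E$, the encoder outputs $z$. On $E$, it masks block $j$ entirely and outputs the result with a flag. Only $E$ contributes to either loss, so we condition on $E$ below.

Let $M$ be the set of fully masked blocks in $T$. Given $T$, the index $j$ is uniform on $M$, and knowing $j$ is equivalent to knowing $z$. Also $|M|\sim1+\mathrm{Bin}(n-1,2^{-b})$, so $\mathbb E[1/|M|]\le2^b/n$. Since $x$ determines $j$, Jensen's inequality gives

$$
\mathrm{Suff}_x(f)=2^{-b}\,\mathbb E\log|M|\ge2^{-b}\log\frac{n}{2\log n}. \tag{11}
$$

It remains to bound $I(j;z'\mid T)$. Given $(T,j)$, the blocks of $z'$ are independent, with the following laws.

- The blocks outside $M$ have laws that do not depend on $j$.
- The blocks in $M\setminus\{j\}$ have the law $Q_0$ of a masked uniform basis vector.
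- Block $j$ has the law $Q_1$ of a masked zero vector.

Let $u\sim\mathrm{Bin}(b,1/2)$ be the number of masked bits in block $j$ of $z'$. It is independent of $(T,j)$. On a pattern of zeros with $u\ge1$ masked bits, the ratio $Q_1/Q_0$ equals $b/u$.

Condition on whether $u=0$. If $u=0$, bound the information by $\log n$. If $u\ge1$, bound it by the divergence from the reference law in which all blocks of $M$ follow $Q_0$. With $r=P(u\ge1)$, this gives

$$
I(j;z'\mid T)\le2^{-b}\log n+\mathbb E\Big[\mathbb 1\{u\ge1\}\log\frac{b}{ur}\Big]\le1+\frac4e+\frac1e<3 .
$$

Here we used $\log(b/u)\le 2b/(e(u+1))$ for $u\ge1$, together with $\mathbb E[1/(u+1)]\le2/(b+1)$ and $r\log(1/r)\le1/e$.

Thus $\mathrm{Suff}(f)\le\varepsilon$ for $\varepsilon=3\cdot2^{-b}$. Since $\log(d/\varepsilon)=(1+o(1))\log n$, inequality (11) gives $\mathrm{Suff}_x(f)\ge\frac14\varepsilon\log(d/\varepsilon)$ for all large $n$. $\square$

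### C.3 Proof of Corollary 2

Each coordinate is hidden in all $m$ views with probability $(1-p)^m\le e^{-\Lambda}$. Hence

$$
I(y;x\mid z^{(1:m)})\le H(x\mid z^{(1:m)})\le e^{-\Lambda}d\log q\le\varepsilon .
$$

Since $\Lambda\ge1$, we have $m\le2\Lambda/p$, and Theorem 6 gives $\mathrm{Suff}_x(f)\le3\Lambda\varepsilon/p$. Proposition 3 then bounds the risk by $\varepsilon+6\Lambda^2\varepsilon/p^2\le7\Lambda^2\varepsilon/p^2$. $\square$

### C.4 Proof of Corollary 3

Let $\omega,\omega'$ be the indices of the maps used for $z,z'$. Put $\varepsilon_j=I(z;z'\mid T,\omega=\omega'=j)$. Then

$$
\frac1{k^2}\sum_{j=1}^k\varepsilon_j\le I(z;z'\mid T,\omega,\omega')\le\varepsilon+2\log k .
$$

Given $\omega=\omega'=j$, the two views are independent corruptions of $A_j(x)$, and they depend on $x$ only through $A_j(x)$. So Theorem 5 or 6 gives $I(z;x\mid T,\omega=j)\le\Psi(\varepsilon_j)$, where $\Psi(0)=0$ by continuity. The function $\Psi$ is concave and nondecreasing. Therefore

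$$
\mathrm{Suff}_x(f)\le H(\omega)+I(z;x\mid T,\omega)\le\log k+\Psi\Big(\frac1k\sum_j\varepsilon_j\Big)\le\log k+\Psi(k\varepsilon+2k\log k).\qquad\square
$$
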